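# Global Convergence of Online Gradient Method with Randomly Rescaled Momentum for Analytic BP Neural Networks with Weight Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The momentum term is often credited with carrying the weights of a BP neural network out of local minima, but the convergence theorems for general networks lead only to stationary points. We prove that a suitable choice of the momentum coefficient leads to the global minimum. At occasional random cycles the length of the momentum term is reset to a random value. Its direction is kept, and no noise vector is added. For a network of any depth with weight decay and an analytic activation function such as the sigmoid, and for every training set, the penalized error then converges in probability to its global minimum, with an explicit asymptotic accuracy. We require a small initial learning rate, an initial weight and increment drawn from a bounded density of compact support, and sample arrangements that are independent of these random choices but otherwise arbitrary. The theorem is false for error functions that are only infinitely differentiable.

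## 1. Introduction

The aim of BP training is to find weights at which the error function is smallest. This is a nonconvex problem, and even a single sigmoid neuron can have exponentially many local minima [1]. The momentum term, which goes back to Polyak [2], has been part of the algorithm since the work of Rumelhart, Hinton and Williams [3]. One hope attached to it is that inertia will take the weights past poor local minima. Attouch, Goudou and Redont [4] studied the heavy ball as a means of exploring the local minima for this reason.

The convergence theory of the online method has concerned stationary points. W. Wu et al. [5] treated the method without momentum, N.M. Zhang [6] added an adaptive momentum term, and H. Shao and G. Zheng [7] added a penalty. C. Pan and G. Xie [8] allowed the samples to be rearranged in every cycle. For the two-layer network they gave weak and strong convergence theorems, with a momentum coefficient that divides by the length of the previous increment, and they proposed multi-layer networks for further study. Convergence to a stationary point has also been proved under Łojasiewicz-type conditions for random reshuffling [9], for its momentum version [10] and for many batch optimizers [11]. Randomized momentum schedules have been used to accelerate convex minimization [12] and the search for stationary points [13].

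Convergence to a global minimum is known for simulated annealing. Gelfand and Mitter [14] added a Gaussian vector to each gradient step. Monmarché [15], Journel and Monmarché [16], and He, Tan and Wu [17] treated methods with inertia, the last also in discrete time. These results need no analyticity, but they use noise in all $n$ directions of the weight space, so the algorithm is no longer a gradient method with momentum.

We show that this noise is unnecessary. We keep the iteration of [8] and change only its two scalar coefficients. As in [8], the momentum coefficient is used to prescribe the length of the momentum term. We do this only occasionally, and we choose the length at random. In molecular dynamics this operation is the velocity rescaling of Heyes [18] and of Bussi, Donadio and Parrinello [19]. In [19] it is justified at a fixed temperature under the assumption of ergodicity. Leimkuhler, Noorizadeh and Theil [20] proved ergodicity of a related method for harmonic potentials with distinct frequencies.

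For neural networks ergodicity can fail, as we show in Section 3, so the usual proof through convergence to a Gibbs distribution is unavailable. We replace it by a geometric fact about analytic functions. At almost every point, the directions that can be generated by varying the momentum coefficient span an affine subspace containing a global minimizer (Lemma 4.5). This remains true when the subspace has small dimension. To our knowledge, the resulting theorem is the first to give global convergence on all such networks and training sets through the choice of the learning rate and the momentum coefficient alone.

Section 2 describes the algorithm and Section 3 states the theorems. Section 4 contains the proofs, and Section 5 the conclusions.

## 2. Online gradient method with momentum for multi-layer BP neural network

Consider a feedforward network with any number of layers and with activation function $g$. Collect its weights and biases in $w\in\mathbb R^n$, and let $F(w,\xi)$ be its output on the input $\xi$. For a training set $\{(\xi^j,o^j)\}_{j=1}^J$ and a penalty coefficient $\lambda>0$, put

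$$E_j(w)=\frac12\|o^j-F(w,\xi^j)\|^2+\frac{\lambda}{2J}\|w\|^2,\qquad E(w)=\sum_{j=1}^JE_j(w).\tag{1}$$

Write $E_*=\min E$ and $\Omega_*=\{w:E(w)=E_*\}$.

Let the permutation $\pi_m$ of $\{1,\dots,J\}$ be the arrangement of the samples in cycle $m$. With $\Delta w^k=w^k-w^{k-1}$, the online gradient method with momentum is

$$\Delta w^{mJ+j}=-\eta_m\nabla E_{\pi_m(j)}(w^{mJ+j-1})+\tau_{m,j}\,\Delta w^{mJ+j-1},\qquad j=1,\dots,J;\quad m=0,1,\dots\tag{2}$$

Fix $\gamma\in(1,2)$ and $0<\eta_0\le 1/J$, and set

$$\eta_m=\frac{\eta_0}{(m+1)^\gamma},\qquad h_m=\sqrt{J\eta_m},\qquad h_{-1}=h_0.\tag{3}$$

Choose a sequence $\beta_m$, with increments $d_m=\beta_m-\beta_{m-1}$, such that

$$\beta_0\ge1,\qquad d_1\ge d_2\ge\dots>0,\qquad \beta_m\to\infty,\qquad \beta_m=o(\log m).\tag{4}$$

An example is $\beta_m=(\log(m+3))^\theta$ with $0<\theta<1$. The *state* at the beginning of cycle $m$ is

$$z_m=(w^{mJ},v_m),\qquad v_m=\frac{J}{h_{m-1}}\Delta w^{mJ}.\tag{5}$$

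Thus prescribing $z_0$ is the same as prescribing $w^{-1}$ and $w^0$. Let

$$R_m=\log(m+3),\qquad Q_m=\{(w,v):\|w\|\le R_m,\ 0<\|v\|\le R_m\}.$$

Let $\sigma_m\in\{0,1\}$ equal $1$ with probability $h_m$. Let $s_m$ have density proportional to $s^{n-1}e^{-\beta_ms^2/2}$ on $(0,R_m]$. All these random numbers are independent of each other and of $z_0$. The momentum coefficients are

$$\tau_{m,1}=\begin{cases}\dfrac{h_ms_m}{J\,\|\Delta w^{mJ}\|},&\text{if }\sigma_m=1\text{ and }z_m\in Q_m,\\[2ex] h_m/h_{m-1},&\text{otherwise},\end{cases}\qquad\quad \tau_{m,j}=1\quad(j\ge2).\tag{6}$$

They are positive, and in the first case they may exceed $1$. The expected number of rescalings in the first $m$ cycles is $O(m^{1-\gamma/2})$. The restriction to $Q_m$ keeps the iteration stable when the gradient is not globally Lipschitz, as is usual for networks with hidden layers.

The algorithm uses one sample gradient per step and never evaluates $E$. Each $w^k-w^0$ is a linear combination of $\Delta w^0$ and the gradients already computed.

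## 3. Main results

The theorems apply to any functions $E_j:\mathbb R^n\to\mathbb R$, with sum $E$, under the following assumptions.

**Assumption (A1).** Each $E_j$ is real analytic.

**Assumption (A2).** There are $c,C>0$ and $q\ge1$ such that, for all $w$ and $j$,

$$E(w)\ge c\|w\|^2-C,\qquad \|\nabla E_j(w)\|+\|\nabla^2E_j(w)\|\le C(1+\|w\|)^q.$$

The functions (1) satisfy (A1) and (A2) for every architecture and training set if $g$ is analytic and $g,g',g''$ grow at most polynomially. This covers the sigmoid, tanh, softplus and GELU.

**Assumption (A3).** The initial state $z_0$ has a bounded density $\rho_0$ of compact support in $\mathbb R^{2n}$. The sequence $(\pi_m)$ is independent of the family $(z_0,(\sigma_m,s_m)_{m\ge0})$.

A fixed order, any prescribed sequence of orders, and uniformly random rearrangement are all allowed.

**Theorem 3.1** Suppose that (A1)–(A3) hold. There is $\tilde\eta>0$, independent of the arrangements, such that for $0<\eta_0\le\tilde\eta$ the algorithm (2)–(6) satisfies

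$$\lim_{m\to\infty}\mathbb P\left\{\max_{0\le j\le J}E(w^{mJ+j})\le E_*+\frac{2n(\log\beta_m)^2}{\beta_m}\right\}=1.\tag{7}$$

In particular, $E(w^k)\to E_*$ in probability.

**Theorem 3.2** Under the conditions of Theorem 3.1, $\operatorname{dist}(w^k,\Omega_*)\to0$ in probability, and $\liminf_kE(w^k)=E_*$ almost surely. If the global minimizer $w^*$ is unique, then $w^k\to w^*$ in probability.

Nothing is assumed about the width of the network, the position of the samples, or the number and nondegeneracy of the stationary points. The next theorem shows that analyticity cannot be weakened to smoothness, and that $o(\log m)$ in (4) cannot be weakened to $O(\log m)$.

**Theorem 3.3** (i) For $n\ge3$ there are $C^\infty$ functions $E_j$ satisfying (A2), and a nonempty open set of initial states, from which (2) gives $E(w^k)\ge E_*+1$ for all $k\geq 0$. This holds for every choice of learning rates, momentum coefficients and arrangements.

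(ii) Let $c>0$ and $\beta_m=1+c\log(m+1)$. Let $n=J=1$ and let $z_0$ be uniform on $[-1,1]^2$. There is a polynomial $E$ satisfying (A2) such that, for all sufficiently small $\eta_0$,

$$\mathbb P\{E(w^k)\ge E_*+1/2\text{ for all }k\ge0\}\ge1/2.$$

**Remark 3.4** Let $E^0$ be the error (1) without the penalty. Given $\varepsilon>0$, take $\bar w$ with $E^0(\bar w)<\inf E^0+\varepsilon/2$. For every $\lambda>0$ with $\lambda\|\bar w\|^2\le\varepsilon$, Theorem 3.1 gives $\mathbb P\{E^0(w^k)\le\inf E^0+\varepsilon\}\to1$.

**Remark 3.5** The algorithm need not forget its initial state. For example, suppose that the first two coordinates of all inputs to a single neuron vanish. Then each step of (2) multiplies $w_1\Delta w_2-w_2\Delta w_1$ by $\tau_{m,j}>0$, so the sign of this quantity never changes. Any rotational symmetry of the $E_j$ gives such an invariant. Theorems 3.1 and 3.2 include these cases.

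## 4. Proofs

By (A3) we may condition on the arrangements. We regard them as fixed until the end of the proof of Theorem 3.1. For $z=(w,v)$ put

$$H(z)=E(w)-E_*+\tfrac12\|v\|^2\ge0,\qquad d\mu_m=e^{-\beta_mH}dz.$$

By (A2), $H$ has compact sublevel sets and $\int(1+H)e^{-H}dz<\infty$. We use the vector fields

$$X=v\cdot\nabla_w,\qquad Y_f=\nabla f(w)\cdot\nabla_v,\qquad Z=v\cdot\nabla_v,\qquad A=X-Y_E.$$

Let $z_m'=(w^{mJ},s_mv_m/\|v_m\|)$ in the first case of (6), and let $z_m'=z_m$ otherwise. Multiplying (2) by $J/h_m$ shows that $z_{m+1}=\Psi_m(z_m')$, where $\Psi_m$ performs, for $j=1,\dots,J$ in turn, the two substitutions

$$v\leftarrow v-h_m\nabla E_{\pi_m(j)}(w),\qquad w\leftarrow w+\frac{h_m}{J}v.\tag{8}$$

Each substitution is a shear. Hence $\Psi_m$ is a volume-preserving diffeomorphism for every arrangement.

**Lemma 4.1** There is $\tilde\eta\in(0,1/J]$, independent of the arrangements, such that for $\eta_0\le\tilde\eta$ there are deterministic numbers $U_m,\varepsilon_m\geq 0$ with $\sum_m\beta_m\varepsilon_m\le1$ and the following properties.

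(i) Almost surely, $H(z_m)\le U_m$ and $H(z_m')\le U_m$ for all $m$.

(ii) If $H(z)\le U_m$, then $\|\Psi_m(z)-z\|\le1$ and $|H(\Psi_m(z))-H(z)|\le\varepsilon_m$.

(iii) Almost surely, $\max_{0\le j\le J}|E(w^{mJ+j})-E(w^{mJ})|\le C(m+1)^{-1/2}$, with a deterministic $C$.

(iv) On each compact set, $\Psi_m(z)=z+h_mA(z)+O(h_m^2)$ uniformly.

*Proof:* The constants in this proof do not depend on $\eta_0$ or on the arrangements. Let $b\ge1$ and $\|z\|\le b$. On the ball of radius $b+1$, the first and second derivatives of $H$ and of the $E_j$ are $O(b^q)$.

Suppose that $h_mb^q$ is smaller than a suitable constant. By induction over the $2J$ substitutions (8), all intermediate points lie within $Ch_mb^q\le1$ of $z$. Replacing the argument of each increment by $z$ gives the first of the estimates

$$\|\Psi_m(z)-z-h_mA(z)\|\le Ch_m^2b^{2q},\qquad |H(\Psi_m(z))-H(z)|\le Ch_m^2b^{3q}.\tag{9}$$

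The second follows from Taylor's formula and $\nabla H\cdot A=0$. Also, $E$ varies by at most $Ch_mb^{2q}$ over the intermediate points. The first estimate proves (iv).

Let $U_m-1$ be the maximum of $H$ on $\overline{Q_m}\cup\operatorname{supp}\rho_0$. Then $U_m$ is nondecreasing and $U_m\le CR_m^{q+1}$. By (A2), $\{H\le U_m\}$ lies in the ball of radius $b_m=CR_m^{(q+1)/2}\geq 1$. Put $\varepsilon_m=Ch_m^2b_m^{3q}$.

Both $b_m$ and $\beta_m$ grow at most like powers of $\log m$, and $\gamma>1$. So for small $\eta_0$ the condition on $h_mb_m^q$ holds for all $m$, and $\sum\beta_m\varepsilon_m\le1$. This proves (ii).

Either $z_m'=z_m$ or $z_m'\in Q_m$. By induction, $H(z_m)$ and $H(z_m')$ are therefore at most $U_m-1+\sum_{l<m}\varepsilon_l\le U_m$. This proves (i). Finally, (iii) follows from $h_mb_m^{2q}=O((m+1)^{-1/2})$. ∎

From now on $\eta_0\le\tilde\eta$. Define $\Pi_m\phi(w,v)=\mathbb E\,\phi(w,s_mv/\|v\|)$ on $Q_m$, and $\Pi_m\phi=\phi$ elsewhere. Polar coordinates in $v$ show that $\Pi_m$ is the orthogonal projection in $L^2(\mu_m)$ onto the functions that on $Q_m$ depend only on $(w,v/\|v\|)$. In particular it is self-adjoint. The transition from $z_m$ to $z_m'$ therefore sends a measure $\phi\,\mu_m$ to $(T_m\phi)\mu_m$, where

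$$T_m=(1-h_m)I+h_m\Pi_m.$$

To control the effect of increasing $\beta_m$, we discount paths of high energy. Given levels $x_m\ge0$, set

$$\Lambda_m=\exp\Big\{-\sum_{l=1}^md_l\,(H(z_l)-x_l)_+\Big\},\qquad \Lambda_\infty=\lim_m\Lambda_m.\tag{10}$$

This is a truncated form of the weight in Jarzynski's identity [21].

**Lemma 4.2** The measure $B\mapsto\mathbb E[\Lambda_m\mathbf 1_{z_m\in B}]$ has a density $\phi_m$ with respect to $\mu_m$. With $H'=H\circ\Psi_m$,

$$\phi_{m+1}\circ\Psi_m=(T_m\phi_m)\exp\{\beta_m(H'-H)+d_{m+1}\min(H',x_{m+1})\}.\tag{11}$$

With $C_0=e\,\|\rho_0e^{\beta_0H}\|_\infty$, we have

$$\|\phi_m\|_\infty\le C_0\exp\sum_{l=1}^md_lx_l.\tag{12}$$

If all the levels equal $M$, then

$$1-\mathbb E\Lambda_\infty\le C_0\int_{H>M}e^{-\beta_0H}dz.\tag{13}$$

*Proof:* We start with $\phi_0=\rho_0e^{\beta_0H}$. The pair $(\sigma_m,s_m)$ is independent of $(\Lambda_m,z_m)$, and $\Psi_m$ preserves volume. Hence the law of $z_{m+1}$, weighted by $\Lambda_m$, has Lebesgue density

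$$\big(e^{-\beta_mH}T_m\phi_m\big)\circ\Psi_m^{-1}.\tag{14}$$

Multiplication by $e^{-d_{m+1}(H-x_{m+1})_+}e^{\beta_{m+1}H}$ gives (11).

By Lemma 4.1, $T_m\phi_m$ vanishes almost everywhere outside $\{H\le U_m\}$, and $|H'-H|\le\varepsilon_m$ on this set. Since $T_m$ does not increase the supremum norm,

$$e^{\beta_m\varepsilon_m}\|\phi_m\|_\infty\le\|\phi_0\|_\infty\exp\Big\{\sum_{l=0}^m\beta_l\varepsilon_l+\sum_{l=1}^md_lx_l\Big\}\le C_0\exp\sum_{l=1}^md_lx_l.$$

This proves (12). For $x_l\equiv M$ it also bounds (14) by $C_0e^{(\beta_m-\beta_0)M-\beta_mH}$. Consequently

$$\mathbb E[\Lambda_m-\Lambda_{m+1}]\le C_0e^{-\beta_0M}\int_{H>M}\big(e^{-\beta_m(H-M)}-e^{-\beta_{m+1}(H-M)}\big)dz.\tag{15}$$

Summing over $m$ gives (13). ∎

Lemmas 4.1 and 4.2 remain valid, with the same proofs, when $\beta_m=O(\log m)$.

In Lemmas 4.3–4.6 we fix $M>0$ and take $x_m\equiv M$. Constants may depend on $M$ and $\eta_0$. For $N\ge1$ define

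$$I_N=\{N,\dots,2N-1\},\qquad t_N=\sum_{m\in I_N}h_m\asymp N^{1-\gamma/2},\qquad \bar\phi_N=\frac1{t_N}\sum_{m\in I_N}h_m\phi_m.$$

We write $N^{o(1)}$ for a quantity that is $O(N^\epsilon)$ for every $\epsilon>0$. By (4), $e^{C\beta_{2N}}=N^{o(1)}$ for each $C$. Thus (12) gives

$$\max_{m\le2N}\|\phi_m\|_\infty=N^{o(1)}.\tag{16}$$

Put $a=(2-\gamma)/5$. For a smooth vector field $W$ on $\mathbb R^{2n}$, write $W^\sharp\psi=\operatorname{div}(\psi W)$. Call $W$ *negligible* if there is an integer $\nu$ such that, for every compact set $K$,

$$\Big|\int\bar\phi_N\,W^\sharp\psi\,dz\Big|\le C_KN^{-a}\|\psi\|_{C^\nu}\tag{17}$$

for all $N$ and all smooth $\psi$ supported in $K$. It is enough to check this for large $N$.

**Lemma 4.3** The fields $Z$ and $A$ are negligible.

*Proof:* Let $\Sigma_m=\|\phi_m\|^2_{L^2(\mu_m)}$ and $\omega_m=\|\phi_m-\Pi_m\phi_m\|_{L^2(\mu_m)}$. Orthogonality gives

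$$\|T_m\phi_m\|^2_{L^2(\mu_m)}=\Sigma_m-h_m(2-h_m)\omega_m^2\le\Sigma_m-h_m\omega_m^2.$$

Change variables by $\Psi_m$ and use (11). Since $2\min(H',M)-H'\le M$,

$$\begin{aligned}\Sigma_{m+1}&=\int(T_m\phi_m)^2\,e^{\beta_m(H'-H)+d_{m+1}(2\min(H',M)-H')}d\mu_m\\&\le e^{\beta_m\varepsilon_m+Md_{m+1}}(\Sigma_m-h_m\omega_m^2).\end{aligned}$$

Divide by $\exp\{\sum_{l\le m}\beta_l\varepsilon_l+M\beta_{m+1}\}$ and sum. The result is

$$\sum_{m<2N}h_m\omega_m^2\le Ce^{M\beta_{2N}}=N^{o(1)}.$$

On a compact set $K$ we have $e^{\beta_mH}\le N^{o(1)}$ for $m\le2N$. The Cauchy–Schwarz inequality therefore gives

$$\sum_{m\in I_N}h_m\|\phi_m-\Pi_m\phi_m\|_{L^1(K)}\le N^{o(1)}t_N^{1/2}.\tag{18}$$

Let $\psi$ be supported in $K$, and let $N$ be so large that $K\subset\{\|z\|<R_N\}$. In polar coordinates with $s=\|v\|$ we have $Z^\sharp\psi=s^{1-n}\partial_s(s^n\psi)$. For $m\in I_N$ the function $\Pi_m\phi_m$ does not depend on $s$ in $Q_m$, so $\int(\Pi_m\phi_m)Z^\sharp\psi\,dz=0$. By (18),

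$$\Big|\int\bar\phi_NZ^\sharp\psi\,dz\Big|\le N^{o(1)}t_N^{-1/2}\|\psi\|_{C^1}.\tag{19}$$

The field $A$ has zero divergence, so $A^\sharp\psi=A\psi$. On $\{H\le U_m\}$ the exponent in (11) has absolute value at most $\beta_m\varepsilon_m+Md_{m+1}$. On the same set, by Lemma 4.1(ii) and (iv), the function $\psi\circ\Psi_m-\psi-h_mA\psi$ vanishes outside the $1$-neighbourhood of $K$ and is $O(h_m^2\|\psi\|_{C^2})$. Changing variables by $\Psi_m$ and using (16), we find for $m\in I_N$ that

$$\Big|\int\phi_{m+1}\psi\,dz-\int(T_m\phi_m)(\psi+h_mA\psi)\,dz\Big|\le N^{o(1)}(\beta_m\varepsilon_m+d_{m+1}+h_m^2)\|\psi\|_{C^2}.$$

Insert $T_m\phi_m=\phi_m-h_m(\phi_m-\Pi_m\phi_m)$ and sum over $I_N$. The terms $\int\phi_m\psi\,dz$ telescope, and $\sum_{I_N}(\beta_m\varepsilon_m+d_{m+1}+h_m^2)\le C+\beta_{2N}$. By (16) and (18),

$$\Big|\int\bar\phi_NA\psi\,dz\Big|\le N^{o(1)}\big(t_N^{-1}+t_N^{-1/2}\big)\|\psi\|_{C^2}.\tag{20}$$

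Since $t_N^{-1/2}\asymp N^{-(2-\gamma)/4}$, both (19) and (20) imply (17). ∎

Let $\mathcal G$ be the smallest real vector space of functions that contains $E$ and is closed under

$$(f,\tilde f)\mapsto\nabla f\cdot\nabla\tilde f.$$

All its elements are analytic on $\mathbb R^n$. We next use commutators in the manner of Hörmander [22]. No regularity theorem is needed, because (17) allows any finite loss of derivatives.

**Lemma 4.4** The field $X$ and all the fields $Y_f$, $f\in\mathcal G$, are negligible.

*Proof:* Negligible fields form a vector space. We have

$$[W_1,W_2]^\sharp\psi=W_1^\sharp(W_2^\sharp\psi)-W_2^\sharp(W_1^\sharp\psi).$$

An operator $W^\sharp$ does not enlarge supports, and $\|W^\sharp\psi\|_{C^\nu}\le C_K\|\psi\|_{C^{\nu+1}}$. So the bracket of two negligible fields is negligible.

Now $[Z,A]=X+Y_E$ and $A=X-Y_E$, so $X$ and $Y_E$ are negligible. Direct calculation gives

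$$[Y_f,X]=\nabla f\cdot\nabla_w-(\nabla^2f\,v)\cdot\nabla_v,\qquad \big[[Y_f,X],Y_{\tilde f}\big]=Y_{\nabla f\cdot\nabla\tilde f}.$$

Thus the smooth functions $f$ for which $Y_f$ is negligible form a vector space with both defining properties of $\mathcal G$. ∎

Define the linear subspaces

$$V_w=\{\nabla f(w):f\in\mathcal G\}\subset\mathbb R^n,\qquad r=\max_w\dim V_w\ge1.$$

Choose $f_1,\dots,f_r\in\mathcal G$ whose gradients are independent at some point. Let $G(w)$ be the matrix with columns $\nabla f_1(w),\dots,\nabla f_r(w)$, and put $D=\det(G^{\mathsf T}G)\ge0$. The function $D$ is analytic and not identically zero. Where $D(w)>0$, the columns of $G(w)$ form a basis of $V_w$.

The rank $r$ may be smaller than $n$. The next lemma is the reason that this does no harm. It was suggested by the relation between algebras closed under $\nabla f\cdot\nabla\tilde f$ and equidistant decompositions of space (see [23]), but its proof does not use that theory.

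**Lemma 4.5** If $D(w)>0$, then the affine subspace $w+V_w$ contains a global minimizer of $E$.

*Proof:* For $(t,y)\in\mathbb R\times\mathbb R^n$ put $x=x(t,y)=y+t\nabla E(y)$. We claim that

$$\nabla E(y),\ \nabla f_1(x),\dots,\nabla f_r(x)\quad\text{are linearly dependent for all }(t,y).\tag{21}$$

Near $(0,0)$ the map $(t,y)\mapsto(t,x)$ has an analytic inverse. We can therefore define a local analytic function by

$$u(t,x)=E(y)+\frac t2\|\nabla E(y)\|^2.$$

Using $dx=dy+t\nabla^2E(y)\,dy+\nabla E(y)\,dt$, we obtain $du=\nabla E(y)\cdot dx-\frac12\|\nabla E(y)\|^2dt$. This is the classical solution of the Hamilton–Jacobi equation by characteristics:

$$\nabla_xu=\nabla E(y),\qquad \partial_tu=-\tfrac12\|\nabla_xu\|^2,\qquad u(0,x)=E(x).$$

Expand $u=\sum_{l\ge0}t^lu_l(x)$. Then $u_0=E$ and

$$(l+1)u_{l+1}=-\frac12\sum_{i=0}^l\nabla u_i\cdot\nabla u_{l-i}.$$

Hence every $u_l$ is the restriction of an element of $\mathcal G$. Since $V_x$ is closed,

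$$\nabla E(y)=\sum_lt^l\nabla u_l(x)\in V_x$$

for $(t,y)$ near $(0,0)$. As $\dim V_x\le r$, the Gram determinant of the $r+1$ vectors in (21) vanishes near $(0,0)$. This determinant is analytic in $(t,y)$ on all of $\mathbb R^{n+1}$, so it vanishes identically. This proves (21).

Now let $D(w)>0$ and $t>0$, and let $y_t$ minimize $E(y)+\|y-w\|^2/(2t)$. The first-order condition is $w=y_t+t\nabla E(y_t)$. By (21), $\nabla E(y_t)\in V_w$, and so $y_t\in w+V_w$. For any $w^*\in\Omega_*$,

$$E(y_t)\le E_*+\frac{\|w^*-w\|^2}{2t}.$$

By (A2), $y_t$ has a limit point as $t\to\infty$. This point lies in $\Omega_*\cap(w+V_w)$. ∎

We use this lemma to improve the bound (12), which is exponential in $\beta_m$, to an averaged bound that is polynomial.

**Lemma 4.6** There is a constant $C$ such that, for all $N$,

$$\int_{H\le M+1}\bar\phi_N\,dz\le C\beta_N^{3n/2}.\tag{22}$$

*Proof:* Let $\kappa=\beta_{2N}^{-1/2}\le1$, and let $\delta\in(0,1]$ be chosen later. The constants below do not depend on $N$ or $\delta$. Fix $L\ge1$ such that $\|w\|,\|v\|\le L$ on $\{H\le M+1\}$. A maximal $\kappa$-separated subset $\{y_i\}$ of $\Omega_*$ has at most $C\kappa^{-n}$ points, and every point of $\Omega_*$ is within $\kappa$ of one of them.

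*Step 1: test functions.* Where $D(w)>0$, let $P_w=G(G^{\mathsf T}G)^{-1}G^{\mathsf T}$ be the orthogonal projection onto $V_w$, and write

$$\zeta_i(w)=P_w(y_i-w)=\sum_{l=1}^ra_{il}(w)\nabla f_l(w).$$

Each $a_{il}$ is an analytic function divided by $D$. On $\{\|w\|\le2L,\ D\ge\delta/4\}$ its derivatives of order at most $\nu$ are bounded by $C_\nu\delta^{-\nu-1}$, uniformly in $i$. On this set also $\|\zeta_i\|\le3L$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[4,\infty)$. Define

$$\psi_i(w,v)=\chi\Big(\frac{\|w\|^2}{L^2}\Big)\chi\Big(\frac{\|v\|^2}{L^2}\Big)\Big[1-\chi\Big(\frac{4D(w)}\delta\Big)\Big]\chi\Big(\frac{\|w+\zeta_i(w)-y_i\|^2}{\kappa^2}\Big),$$

with the value $0$ where $D=0$. These functions are smooth. The quantity $\|w+\zeta_i(w)-y_i\|$ is the distance from $y_i$ to $w+V_w$. By Lemma 4.5 it is at most $\kappa$ for some $i$. Hence

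$$\sum_i\psi_i\ge1\quad\text{on }\{H\le M+1,\ D\ge\delta\}.\tag{23}$$

*Step 2: transport.* Push the measure $\psi_i\,dz$ forward by the following four motions in succession, with $t$ running from $0$ to $1$ in each:

$$(w,\kappa^tv),\qquad (w,v+t\zeta_i(w)),\qquad (w+tv,v),\qquad (w,\kappa^tv).\tag{24}$$

Their generating fields are $(\log\kappa)Z$, $\sum_la_{il}Y_{f_l}$, $X$ and $(\log\kappa)Z$. The second motion is applied only where $D\ge\delta/4$, since the first does not change $w$.

During a motion with field $W$, the moving density $\psi^t$ satisfies $\partial_t\psi^t=-W^\sharp\psi^t$. For the second motion,

$$W^\sharp\psi^t=\sum_lY_{f_l}^\sharp(a_{il}\psi^t).$$

Choose one $\nu$ for which (17) holds for $Z,X,Y_{f_1},\dots,Y_{f_r}$. The motions transform a density $\psi$ into $\kappa^{-nt}\psi(w,\kappa^{-t}v)$, $\psi(w,v-t\zeta_i(w))$ or $\psi(w-tv,v)$. All the moving densities are supported in the fixed compact set $\{\|w\|\le7L,\ \|v\|\le5L\}$. By the chain rule their $C^\nu$ norms, and those of $a_{il}\psi^t$ in the second motion, are bounded by a constant times a fixed power of $(\kappa\delta)^{-1}$.

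Let $\hat\psi_i$ be the final density. Apply (17), integrate in $t$, and use $|\log\kappa|\le\kappa^{-1}$. For some $p>0$ independent of $i$, $N$ and $\delta$, we obtain

$$\Big|\int\bar\phi_N(\psi_i-\hat\psi_i)\,dz\Big|\le C(\kappa\delta)^{-p}N^{-a}.\tag{25}$$

*Step 3: the final density.* The composition of the motions (24) is

$$(w,v)\mapsto\big(w+\zeta_i(w)+\kappa v,\ \kappa\zeta_i(w)+\kappa^2v\big).$$

It is injective with Jacobian $\kappa^{2n}$, so $\hat\psi_i\le\kappa^{-2n}$. This bound does not involve $\delta$.

On the support of $\hat\psi_i$, the position is within $4L\kappa$ of $y_i$ and the velocity has norm at most $5L\kappa$. Since $E(y_i)=E_*$ and $\nabla E(y_i)=0$, we have $H\le C_1\kappa^2$ there. Thus $\beta_mH\le C_1$ on this support for $m\in I_N$. As $\int\phi_m\,d\mu_m=\mathbb E\Lambda_m\le1$, it follows that

$$\int\bar\phi_N\hat\psi_i\,dz\le e^{C_1}\kappa^{-2n}.\tag{26}$$

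*Step 4: the remaining set.* There is $\alpha>0$ such that

$$\operatorname{vol}\{\|w\|\le L:\ D(w)<\delta\}\le C\delta^\alpha.\tag{27}$$

Indeed, near any zero of $D$, after a linear change of coordinates, the Weierstrass preparation theorem writes $D$ as a nonvanishing function times a monic polynomial, of some degree $l$, in the last coordinate. A monic polynomial of degree $l$ has modulus less than $\epsilon$ on a subset of $\mathbb R$ of length at most $2l\epsilon^{1/l}$. Fubini's theorem and a finite covering give (27).

Combining (16), (23) and (25)–(27), we get

$$\int_{H\le M+1}\bar\phi_N\,dz\le C\kappa^{-3n}+C\kappa^{-n-p}\delta^{-p}N^{-a}+N^{o(1)}\delta^\alpha.$$

With $\delta=N^{-a/(2p)}$ the last two terms tend to zero. Finally, $\kappa^{-2}=\beta_{2N}\le2\beta_N$, because the increments $d_m$ are nonincreasing. ∎

**Lemma 4.7** Let $\ell_m=2n(\log\beta_m)/\beta_m$. Almost surely,

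$$S:=\sum_{m=1}^\infty d_m\,(H(z_m)-\ell_m)_+<\infty.$$

*Proof:* Fix $M$ and keep the levels $x_m\equiv M$. For every real $x$,

$$(x-\ell_m)_+e^{-\beta_mx}\le\beta_m^{-1}e^{-\beta_m\ell_m}=\beta_m^{-1-2n}.$$

On $\{H>M+1\}$, (12) gives $\phi_me^{-\beta_mH}\le C_0e^{-(\beta_m-\beta_0)}e^{-\beta_0H}$. Therefore

$$\mathbb E\big[\Lambda_m(H(z_m)-\ell_m)_+\big]\le\beta_m^{-1-2n}\int_{H\le M+1}\phi_m\,dz+Ce^{-\beta_m}.$$

For $m\in I_N$ we have $h_m/t_N\ge1/(2N)$, so $\sum_{I_N}\phi_m\le2N\bar\phi_N$. By Lemma 4.6,

$$\sum_{m\in I_N}d_m\,\mathbb E\big[\Lambda_m(H(z_m)-\ell_m)_+\big]\le CNd_N\beta_N^{-1-n/2}.\tag{28}$$

The sequence $d_m\beta_m^{-1-n/2}$ is nonincreasing, and its sum is at most $\int_1^\infty b^{-1-n/2}db<\infty$. By Cauchy's condensation test, the right side of (28) is summable over $N=1,2,4,\dots$. Since $\Lambda_\infty\le\Lambda_m$, we obtain $\mathbb E[\Lambda_\infty S]<\infty$, with the convention $0\cdot\infty=0$. Hence

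$$\mathbb P\{S<\infty\}\ge\mathbb P\{\Lambda_\infty>0\}\ge\mathbb E\Lambda_\infty.$$

The variable $S$ does not depend on $M$. By (13), the right side tends to $1$ as $M\to\infty$. ∎

**Proof of Theorem 3.1:** Apply Lemma 4.2 again, now with the levels $x_m=\ell_m$. Then $\Lambda_m\ge e^{-S}$. Since $(\log b)/b$ decreases for $b\ge e$,

$$\sum_{l=1}^md_l\ell_l\le C+2n\int_1^{\beta_m}\frac{\log b}b\,db=C+n(\log\beta_m)^2.$$

Put $\Theta_m=\frac{3n}2(\log\beta_m)^2/\beta_m$, which is a bounded sequence. By (12),

$$\mathbb E\big[e^{-S}\mathbf 1_{H(z_m)>\Theta_m}\big]\le Ce^{n(\log\beta_m)^2}e^{-(\beta_m-1)\Theta_m}\int e^{-H}dz\le Ce^{-\frac n2(\log\beta_m)^2}.$$

Thus, for every $b>0$,

$$\mathbb P\{H(z_m)>\Theta_m\}\le\mathbb P\{S>b\}+Ce^{b-\frac n2(\log\beta_m)^2}.$$

Let $m\to\infty$ and then $b\to\infty$. Lemma 4.7 gives $\mathbb P\{H(z_m)>\Theta_m\}\to0$.

Now $E(w^{mJ})-E_*\le H(z_m)$. By Lemma 4.1(iii), the variation of $E$ within the cycle is $O(m^{-1/2})=o(\Theta_m)$. This proves (7) for every fixed sequence of arrangements. Since $\tilde\eta$ does not depend on that sequence, (A3) and dominated convergence give (7) for random arrangements. ∎

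**Proof of Theorem 3.2:** Let $\epsilon>0$. By continuity and (A2), the infimum of $E$ on $\{\operatorname{dist}(w,\Omega_*)\ge\epsilon\}$ exceeds $E_*$. Theorem 3.1 therefore gives $\mathbb P\{\operatorname{dist}(w^k,\Omega_*)\ge\epsilon\}\to0$. This proves the first and last assertions. A sequence that converges in probability has an almost surely convergent subsequence, so $\liminf_kE(w^k)=E_*$ almost surely. ∎

**Proof of Theorem 3.3:** (i) Let $e_1,e_2,e_3$ be the first three coordinate vectors. Take a smooth function $f$ supported in the closed ball $B$ of radius $1/2$ about $e_3$, with $f(e_3)=2$. Set $E(w)=\|w\|^2-f(w)$ and $E_j=E/J$. Then (A2) holds and $E_*\le-1$.

If $z_0$ is close to $(e_1,e_2)$, the plane spanned by $w^0$ and $v_0$ misses $B$. On this plane $\nabla E_j(w)=2w/J$. By (2), all iterates remain in the plane, whatever the coefficients and arrangements. Hence $E(w^k)\ge0\geq E_*+1$.

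(ii) For $b\ge8$ let

$$E(w)=w^2(1-w/b)^2-w/b.$$

We have $E(b)=-1$. With $x=w/b$ we also have $E\ge x^2(1-x)^2-x\ge-2$. Thus $-2\le E_*\le-1$, and the constant $C_0$ of Lemma 4.2 is bounded independently of $b$. Moreover,

$$E(w)-E_*\ge w^2/4+1/2\qquad\text{for }|w|\le b/2.\tag{29}$$

In particular, $\int_{|w|\le b/2}e^{-H/2}dz$ is bounded independently of $b$.

Take $\eta_0\le\tilde\eta$, where $\tilde\eta$ depends on $b$, and use the levels $x_m\equiv M$. Let $m_*\le\infty$ be the first $m$ with $|w^m|>b/4$. By Lemma 4.1(ii), $|w^m|\le b/2$ for $m\le m_*$. We have

$$\mathbb P\{m_*<\infty\}\le\mathbb E[1-\Lambda_{m_*}]+\sum_m\mathbb E[\Lambda_m\mathbf 1_{m_*=m}].\tag{30}$$

For the first term, note that

$$1-\Lambda_{m_*}\le\sum_m(\Lambda_m-\Lambda_{m+1})\mathbf 1_{|w^{m+1}|\le b/2}.$$

The calculation (15), restricted to $|w|\le b/2$, bounds its expectation by

$$C_0\int_{H>M,\ |w|\le b/2}e^{-H}dz\le Ce^{-M/2}.$$

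Fix $M$, independently of $b$, so that this is at most $1/4$.

On $\{b/4<|w|\le b/2\}$ we have $H\ge b^2/64$, and hence $\beta_mH\ge\beta_mb^2/128+H/2$. By (12), the sum in (30) is at most

$$C\sum_m\exp\{-(1+c\log(m+1))(b^2/128-M)\}.$$

This is at most $1/4$ for large $b$. Then $m_*=\infty$ with probability at least $1/2$, and (29) completes the proof. ∎

## 5. Conclusions

With the coefficients (3) and (6), the online gradient method with momentum converges in probability to the global minimum of every analytic error function satisfying (A2), provided that $\eta_0$ is small and (A3) holds. This includes sigmoid networks of any depth with weight decay, on every training set. A random length for the momentum term is enough, even when symmetries prevent ergodicity. For error functions that are only smooth, there are open sets of initial states from which no choice of the coefficients succeeds.

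The result is asymptotic. It does not bound the number of cycles needed for the probability in (7) to become close to one, and it makes no claim of efficient training. Several questions remain. One is to estimate that number in terms of the energy barriers and the determinant $D$. Others are to treat the initial condition $w^{-1}=w^0$, which (A3) excludes, and to let the penalty coefficient tend to zero during training.
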